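# Spurious Factor Dynamics in Functional Random Walks: Estimation, Prediction, and Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Curves are commonly forecast by fitting stationary autoregressions to their functional principal component scores. We determine what this procedure finds when the curve is a Gaussian random walk. Suppose that the eigenvalues of the innovation covariance are regularly or rapidly varying, and that the order $k$ of the score diverges more slowly than the sample size $T$. On the time scale $T/k$, neighboring scores then converge to independent *stationary* Gaussian processes with an explicit autocorrelation function. The fitted autoregressive root is asymptotically $1-\gamma k/T$ for an explicit $\gamma$, and the Dickey-Fuller statistic diverges. This holds for all but a vanishing fraction of the scores, and for every such sequence $k$ under rapid decay. We derive the resulting forecast errors and show that the residual variance used in prediction bands is asymptotically too small by a factor of two. A pooled correlogram has a limit that does not depend on the innovation covariance. In an iterated limit, it separates infinitely many stochastic trends from finitely many.

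**Keywords:** Functional principal components, Prediction band, Random walk, Spurious factor, Yield curve

**JEL Classification:** C32, C38, C53, E43

## 1 Introduction

A standard way to forecast a time series of curves is to compute its functional principal components (FPCs) and to fit an autoregression to the scores (Hyndman and Ullah 2007, Aue et al. 2015). Otto and Salish (2019) justify this procedure for yield curves by a model with stationary factors and serially independent errors, and they derive prediction bands from it. Otto and Salish (2026) add a criterion for the numbers of factors and lags. The main competitor of such models is the random walk, which is hard to beat for bond yields (see, e.g., Diebold and Li 2006). To judge whether fitted factor dynamics are real, one has to know what the procedure would report if the curve were a random walk.

Existing theory covers two other situations. The literature on nonstationary functional time series typically assumes finitely many stochastic trends (Chang et al. 2016, Franchi and Paruolo 2020, Nielsen et al. 2023, Seo 2024). The leading FPCs then recover the trend space, and the remaining directions really are stationary. Onatski and Wang (2021) study panels of integrated series whose innovation covariance has diverging effective rank. They prove that a principal component of fixed order converges to a cosine wave (see also Antognini and Sohl-Dickstein 2018, and Hamilton et al. 2026 for a remedy). A random walk of curves fits neither description. It has infinitely many trends but a fixed effective rank, and its leading components remain random in the limit.

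We show that a deterministic law emerges further down the spectrum. Let the innovations be Gaussian, let the eigenvalues of their covariance decay regularly with index $\alpha\in(1,\infty]$, and put $\varphi=\pi/(\alpha+1)$. If $k\to\infty$ and $k/T\to0$, the sample autocorrelation of the $k$-th score at lag $uT/k$ converges to

$$
\rho(u)=e^{-2u\varphi\cot\varphi}\,\frac{\sin((1-2u)\varphi)}{\sin\varphi},\qquad u\ge0. \tag{1}
$$

For $\alpha=\infty$, which includes geometric decay, this reads $\rho(u)=(1-2u)e^{-2u}$ and holds along every such sequence $k$. For finite $\alpha$, it holds for all but a vanishing fraction of the indices. In the same sense, neighboring scores converge to independent stationary Gaussian processes with autocorrelation (1). A curve without any predictable change thus produces the pattern that is usually read as support for the factor model: unrelated, mean-reverting scores whose persistence falls with their order.

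Spurious mean reversion has a long history. It arises in detrended random walks (Nelson and Kang 1981), in residuals from regressions among finitely many random walks (Phillips and Ouliaris 1990), and after removing a growing number of deterministic trends (Phillips 2002). Onatski and Wang (2021) find that unit root tests often reject for estimated idiosyncratic terms. To our knowledge, the limit (1), the associated process limit, and their consequences for forecasting are new.

The proofs adapt known tools. These are the leave-one-out method of Silverstein and Bai (1995), its dimension-free use by Cheng and Montanari (2024), and the resolvent approach to average eigenvector overlaps of Ledoit and Péché (2011). The step from averages to individual eigenvectors follows the variance argument of quantum ergodicity (Anantharaman and Le Masson 2015), with products of two resolvents as in Cipolloni et al. (2021). Here the covariances across maturities and across time both have eigenvalues that accumulate at zero, so we prove the required resolvent approximations directly.

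Section 2 introduces the model, and Section 3 derives the limits of the scores. Forecasts and prediction bands are treated in Section 4. Section 5 shows how spurious dynamics can be detected and returns to Treasury yields, and Section 6 closes the paper. All proofs are in the Appendix.

## 2 The functional random walk

Let $H=L^2([a,b])$ with inner product $\langle\cdot,\cdot\rangle$. We observe

$$
Y_t(r)=Y_{t-1}(r)+\eta_t(r),\qquad t=1,\dots,T,\quad r\in[a,b], \tag{2}
$$

where $Y_0$ is fixed.

**Assumption 1.** *The $\eta_t$ are i.i.d. centered Gaussian elements of $H$. Their covariance operator $\Omega\ne0$ has positive eigenvalues $\omega_1\ge\omega_2\ge\dots$ with orthonormal eigenfunctions $e_j$.*

Under (2), the optimal forecast at every horizon is the last observed curve. Some of our results need no further condition on the spectrum. Those on individual scores require regular decay.

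**Assumption 2.** *$\Omega$ does not depend on $T$ and has infinite rank. For some $\alpha\in(1,\infty]$ and all $x>1$, we have $\omega_{\lfloor xj\rfloor}/\omega_j\to x^{-\alpha}$ as $j\to\infty$, where $x^{-\infty}=0$.*

Innovations that are Brownian motions in $r$ have $\alpha=2$. Geometrically decaying eigenvalues give $\alpha=\infty$.

Let $\widehat\mu$ be the sample mean and $\widehat C=T^{-1}\sum_t(Y_t-\widehat\mu)\otimes(Y_t-\widehat\mu)$. Its eigenpairs are $(\widehat\lambda_k,\widehat\psi_k)$, in decreasing order, with signs fixed by a measurable rule that depends only on $\widehat C$. The standardized scores and their autocorrelations are

$$
Z_{k,t}=\widehat\lambda_k^{-1/2}\langle Y_t-\widehat\mu,\widehat\psi_k\rangle,\qquad \widehat\rho_k(h)=\frac1T\sum_{t=1}^{T-h}Z_{k,t}Z_{k,t+h}.
$$

We expand them in the vectors

$$
c_m(t)=\sqrt{2/T}\,\cos\big(\pi m(t-\tfrac12)/T\big),\qquad m=1,\dots,T-1,
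$$

which form an orthonormal basis of the space $V\subset\mathbb R^T$ of series with mean zero.

**Lemma 1.** *Suppose that Assumption 1 holds.*

*(a) Almost surely, $\widehat C$ has $\min(T-1,\operatorname{rank}\Omega)$ positive eigenvalues, and they are simple.*

*(b) We can write $Y_t-\widehat\mu=\sum_m\varepsilon_mX_mc_m(t)$, where the $X_m$ are random curves and the $\varepsilon_m$ are independent fair signs, independent of $\mathcal G=\sigma(X_1,\dots,X_{T-1})$. The operator $\widehat C$ is $\mathcal G$-measurable.*

With the $\mathcal G$-measurable coefficients $d_{k,m}=\langle X_m,\widehat\psi_k\rangle/(T\widehat\lambda_k)^{1/2}$, it follows that

$$
Z_{k,t}=\sqrt T\sum_m\varepsilon_md_{k,m}c_m(t),\qquad \sum_md_{k,m}^2=1,\qquad E[Z_{k,t}^2]\le2\quad(t\le T). \tag{3}
$$

The numbers $d_{k,m}^2$ form the cosine periodogram of the $k$-th score.

**Remark 1.** Curves interpolated from finitely many maturities have an innovation covariance of finite rank. Theorems 1 and 3 below cover this case.

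## 3 The empirical functional principal components

We begin with an average over the leading scores. For $0<N<\operatorname{rank}\widehat C$, let $\widehat z>0$ solve $\sum_k\widehat\lambda_k/(\widehat\lambda_k+\widehat z)=N$. The pooled correlogram is

$$
\bar\rho_N(h)=\frac1N\sum_k\frac{\widehat\lambda_k}{\widehat\lambda_k+\widehat z}\,\widehat\rho_k(h).
$$

**Theorem 1.** *Suppose that Assumption 1 holds, $N\to\infty$, and $N/T\to0$. Let $\Omega$ be any covariance operator of rank greater than $N$, possibly depending on $T$. Then, for every $u\ge0$,*

$$
\bar\rho_N(\lfloor uT/N\rfloor)\overset{P}{\to}e^{-2u}.
$$

On average, the leading $N$ scores have the correlogram of an AR(1) process with root $1-2N/T$, whatever the innovation covariance. To describe individual scores, we specify how their order grows.

**Assumption 3.** *$K\to\infty$ and $K/T\to0$. Either (i) $k$ is uniform on $\{1,\dots,K\}$ and independent of the process, or (ii) $\alpha=\infty$ and $k=K$.*

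Under (i), convergence in probability means convergence for all but a vanishing fraction of the first $K$ scores. Define

$$
\gamma=4\varphi\cot\varphi,\qquad \zeta=\frac\gamma2+2\mathrm i\varphi,\qquad g(\xi)=\frac{2\gamma}{\pi}\,\frac{\xi^2}{|\xi^2+\zeta^2|^2},\quad\xi\ge0,
$$

with $\gamma=4$ when $\alpha=\infty$. The function $g$ is a probability density, and its cosine transform is (1).

**Lemma 2.** *Under Assumptions 1–3, for every bounded continuous $f$ and all fixed integers $i,j\ge0$,*

$$
\sum_mf(\pi m/k)\,d_{k+i,m}\,d_{k+j,m}\overset{P}{\to}1_{\{i=j\}}\int_0^\infty f(\xi)g(\xi)\,\mathrm d\xi .
$$

Consider the least squares regression of $Z_{k,t}$ on $Z_{k,t-1}$. Let $\widehat a_k$ be its coefficient, $\widehat\sigma_k^2$ its residual variance, and $DF_k$ the $t$-statistic for a unit coefficient. The next theorem is our main result.

**Theorem 2.** *Suppose that Assumptions 1–3 hold.*

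*(a) For every $u_0<\infty$, $\ \sup_{0\le u\le u_0}\big|\widehat\rho_k(\lfloor uT/k\rfloor)-\rho(u)\big|\overset{P}{\to}0$.*

*(b) Let $t$ be uniform on $\{1,\dots,T\}$, independent of the process and of $k$, and fix $n$. The processes*

$$
u\mapsto Z_{k+i,\,t+\lfloor uT/k\rfloor},\qquad i=0,\dots,n,
$$

*converge jointly, in finite-dimensional distributions, to independent centered stationary Gaussian processes with covariance $\rho(|u-u'|)$.*

*(c) The fitted autoregression satisfies*

$$
\frac Tk(1-\widehat a_k)\overset{P}{\to}\gamma,\qquad \frac Tk\,\widehat\sigma_k^2\overset{P}{\to}2\gamma,\qquad \frac{DF_k}{\sqrt k}\overset{P}{\to}-\sqrt{\gamma/2}.
$$

*(d) Let $\alpha<\infty$ and $\iota_p=(\pi/p)/\sin(\pi/p)$. Then*

$$
\frac{K\widehat\lambda_K}{T\omega_K}\overset{P}{\to}\frac{\iota_\alpha^{\alpha}}{4\,\iota_{\alpha+1}^{\alpha+1}}.
$$

The limit in (b) is the velocity of a damped oscillator driven by white noise. For finite $\alpha$, its correlogram oscillates with a period of $(\alpha+1)T/k$ observations. For $\alpha=\infty$, it is critically damped. As $\alpha\downarrow1$, the damping disappears and $\rho(u)\to\cos(\pi u)$, which matches the cosine waves of Onatski and Wang (2021). For every $\alpha$, the first zero corresponds to lag $T/(2k)$.

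By (c), a Dickey-Fuller test with any fixed critical value rejects a unit root in the $k$-th score with probability tending to one. Yet every fixed nondegenerate linear functional of the curve is a random walk. By (d), the scree plot decays one power faster than the innovation spectrum, which strengthens the impression of a few factors.

## 4 Predictions and prediction bands

A forecast based on $J$ components lies in $\widehat\mu+\operatorname{span}(\widehat\psi_1,\dots,\widehat\psi_J)$. It discards the residual curve

$$
\widehat U_t=\sum_{l>J}\langle Y_t-\widehat\mu,\widehat\psi_l\rangle\widehat\psi_l.
$$

The bands of Otto and Salish (2019) allow for this through the in-sample variance $\sum_{l>J}\widehat\lambda_l\widehat\psi_l^2(r)$, which is justified in their stationary model. Its integral enters the selection criterion of Aue et al. (2015). Under (2), the relevant residual is the one at the last date.

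**Theorem 3.** *Suppose that Assumption 1 holds and $J<\min(T-1,\operatorname{rank}\Omega)$.*

*(a) Every forecast $\widehat Y_{T+h|T}$ based on $J$ components satisfies*

$$
E\|Y_{T+h}-\widehat Y_{T+h|T}\|^2\ge h\operatorname{tr}\Omega+E\|\widehat U_T\|^2 .
$$

*(b) For almost every $r$,*

$$
E[\widehat U_T^2(r)\mid\mathcal G]=2\sum_{l>J}\widehat\lambda_l\widehat\psi_l^2(r)-\frac1{2T}\sum_{t=2}^T\big(\widehat U_t(r)-\widehat U_{t-1}(r)\big)^2 .
$$

*(c) If $\Omega$ and $J$ are fixed and $T\to\infty$, then $E\sum_{l>J}\widehat\lambda_l$ is of exact order $T$, and*

$$
\frac{E\|\widehat U_T\|^2}{E\sum_{l>J}\widehat\lambda_l}=2+O(T^{-1}).
$$

The omitted components therefore cause a loss that grows linearly in $T$, and the in-sample variance accounts for half of it. The retained components cause a second error, because their apparent mean reversion ends with the sample. In the next result, $Z_{k,T+h}$ is computed with the estimates from dates $1,\dots,T$.

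**Theorem 4.** *Suppose that Assumptions 1–3 hold.*

*(a) For fixed $h\ge0$, $\ Z_{k,T+h}\Rightarrow\mathcal N(0,2)$.*

*(b) Let $x>0$ and $h=\lceil xT/(\gamma k)\rceil$. Then*

$$
Z_{k,T+h}-Z_{k,T}\Rightarrow\mathcal N(0,2x),\qquad Z_{k,T+h}-\widehat a_k^{\,h}Z_{k,T}\Rightarrow\mathcal N\big(0,\,2x+2(1-e^{-x})^2\big).
$$

*The forecast variance reported by the fitted AR(1) model satisfies $\widehat\sigma_k^2\sum_{i=0}^{h-1}\widehat a_k^{2i}\overset{P}{\to}1-e^{-2x}$.*

When the score is treated as noise, the nominal 95% interval $\pm1.96$ has limiting coverage of about 83%. When it is modeled as an AR(1) process and the horizon equals the fitted relaxation time ($x=1$), the limiting coverage is about 72%. The limiting error variance is then about 40% above that of the no-change forecast. These figures do not depend on $\alpha$.

## 5 Detecting spurious dynamics

### 5.1 Infinitely many versus finitely many trends

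Normality and independence of the increments can be dropped if the limits are taken in succession. In an *iterated limit*, we first take the weak limit of a statistic as $T\to\infty$ and then let $N$ or $K$ diverge.

**Theorem 5.** *(a) Suppose that $s\mapsto T^{-1/2}Y_{\lceil Ts\rceil}$ converges weakly, in the uniform metric on $[0,1]$, to an $H$-valued Brownian motion whose covariance $\Omega$ has infinite rank. Then the conclusion of Theorem 1 holds as an iterated limit. If $\Omega$ satisfies Assumption 2 and $k$ is chosen as in Assumption 3, so do the conclusions of Theorem 2(a), (b), and (d).*

*(b) Suppose instead that $Y_t=Y_t^{(1)}+Y_t^{(0)}$, where $Y^{(1)}$ is any process in a fixed subspace of dimension $d$. Let $Y_t^{(0)}$ be a fixed measurable function of the present and past values of an i.i.d. sequence, with finite second moment and a covariance operator of infinite rank. Then, for fixed $N$ and $0<u<N$,*

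$$
|\bar\rho_N(\lfloor uT/N\rfloor)|\le 2d/N+o_P(1).
$$

Consider the rule that decides for finitely many trends when $\bar\rho_N(\lfloor T/(2N)\rfloor)<1/(2e)$. Both of its error probabilities vanish in the iterated limit. It requires neither a long-run variance estimate nor a known upper bound on $d$.

### 5.2 Yields for U.S. Treasuries

Otto and Salish (2019) analyze $T=276$ monthly curves. They find a steep scree plot and report that a unit root is not rejected for the first two scores. For rapidly decaying eigenvalues, Theorem 2 gives the benchmarks $\widehat a_k\approx1-4k/T$ and $DF_k\approx-\sqrt{2k}$. The latter crosses the usual 5% critical value of $-2.86$ between $k=4$ and $k=5$. These are large-$k$ approximations, and we have no error bounds for them at such small orders.

A few unit root scores followed by apparently stationary ones are therefore compatible with a pure random walk. This does not show that yields follow (2), and it does not bear on gains found out of sample. It shows that the in-sample dynamics of the scores should be compared with Theorem 2, rather than with those of a scalar random walk.

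## 6 Conclusion

The higher principal component scores of a Gaussian functional random walk with regularly decaying spectrum imitate independent stationary factors. We have identified their limit law, the autoregressions fitted to them, and the errors of the resulting forecasts and intervals. The pooled correlogram provides a benchmark that is free of the innovation covariance.

Three points remain open. For finite $\alpha$, we have not excluded a vanishing fraction of exceptional scores. For non-Gaussian curves, our limits are iterated rather than joint. Finally, a test with a prescribed asymptotic level requires the fluctuations around the limit in Theorem 1.

## Appendix: Proofs

Matrices act on $V$ and are written in the basis $(c_m)$. The operator and trace norms are $\|\cdot\|$ and $\|\cdot\|_1$. The abbreviation w.h.p. means with probability tending to one.

The difference map $\Delta:V\to\mathbb R^{T-1}$ is bijective, and $\Delta'\Delta c_m=4\sin^2(\pi m/2T)\,c_m$. Hence $B=(T^2\Delta'\Delta)^{-1}$ is diagonal, with entries

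$$
b_m=\big(2T\sin(\pi m/2T)\big)^{-2},\qquad(\pi m)^{-2}\le b_m\le(2m)^{-2}. \tag{A.1}
$$

The vectors $x_j=(T\sqrt{\omega_j})^{-1}(\langle Y_t-\widehat\mu,e_j\rangle)_{t\le T}$ are i.i.d. $\mathcal N(0,B)$, so $g_j=B^{-1/2}x_j$ is standard Gaussian. The matrix

$$
S=\sum_j\omega_jx_jx_j'
$$

is $T^{-2}$ times the Gram matrix of the centered curves. Its eigenvalues are $s_k=\widehat\lambda_k/T$, with unit eigenvectors $v_k=T^{-1/2}(Z_{k,t})_{t\le T}$.

For $0<N<\operatorname{rank}\Omega$, define $\kappa=\kappa(N)$, $p_j$, and $z(N)$ by

$$
p_j=\frac{\omega_j}{\omega_j+\kappa},\qquad\sum_jp_j=N,\qquad z(N)=\frac{\kappa}{4N}.
$$

Let $\Pi(z)=S(S+z)^{-1}$, and put

$$
\Pi=\Pi(z(N)),\qquad R=I-\Pi,\qquad\bar R=(I+4N^2B)^{-1},\qquad\bar\Pi=I-\bar R .
$$

When $N\to\infty$ and $N/T\to0$, sums over $m$ converge to integrals over $\xi=\pi m/N$, with domination provided by (A.1). In particular, $\operatorname{tr}\bar\Pi/N\to\pi^{-1}\int_0^\infty4/(4+\xi^2)\,\mathrm d\xi=1$. For all $N$, we have $\operatorname{tr}\bar\Pi\le\pi N/2$.

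Five auxiliary lemmas precede the main proofs.

**Lemma A.1.** *Let $G$ be a finite or infinite matrix with i.i.d. standard normal entries. Let $D\ge0$ be of trace class, and let $0<P\le I$ with $\operatorname{tr}P\le n$. With probability at least $1-e^{-n}$, all $y$ with $y'P^{-1}y<\infty$ satisfy*

$$
\big|\,\|D^{1/2}Gy\|-(\operatorname{tr}D)^{1/2}\|y\|\,\big|\le C_0\big(n\|D\|\,y'P^{-1}y\big)^{1/2},
$$

*where $C_0$ is an absolute constant.*

*Proof.* Theorem 11.1.5 of Vershynin (2018) states that

$$
E\sup_{y\in\mathcal T}|f(Gy)-Ef(Gy)|\le CL\,E\sup_{y\in\mathcal T}|g_0'y|
$$

if $f$ is positively homogeneous and subadditive with $f\le L\|\cdot\|$, and $g_0$ is standard Gaussian. Take $f=\|D^{1/2}\cdot\|$ and $\mathcal T=\{y:y'P^{-1}y\le1\}$. The right side is at most $C(n\|D\|)^{1/2}$. By the Gaussian Poincaré inequality, $Ef(Gy)$ differs from $(\operatorname{tr}D)^{1/2}\|y\|$ by at most $\|D\|^{1/2}\|y\|\le(n\|D\|)^{1/2}$. The supremum is $\|D\|^{1/2}$-Lipschitz in $G$, so Gaussian concentration gives the probability bound. The infinite case follows by truncation. □

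**Lemma A.2.** *Assume the conditions of Theorem 1, and let $A$ be a deterministic matrix with $\|A\|=O(1)$.*

*(a) $\operatorname{tr}A(\Pi-\bar\Pi)=o_P(N)$.*

*(b) Let subscripts 1 and 2 refer to two values $N_1,N_2<\operatorname{rank}\Omega$ of the same order as $N$. Put $\langle A\rangle=\operatorname{tr}(A\bar\Pi_1\bar R_2)/\operatorname{tr}(\bar\Pi_1\bar R_2)$. Then*

$$
\operatorname{tr}(\Pi_1A\Pi_2A)=\operatorname{tr}(\bar\Pi_1A\bar\Pi_2A)+\langle A\rangle^2\operatorname{tr}(\Pi_1\Pi_2-\bar\Pi_1\bar\Pi_2)+o_P(N).
$$

*Proof.* A superscript $(j)$ indicates that $x_j$ is left out of $S$. No constant depends on $\Omega$ or $j$.

*Step 1: norm bounds.* Let $z=z(N)$ and $M^{(j)}=B^{1/2}R^{(j)}B^{1/2}$. Since $\omega_i/z\ge4Np_i$,

$$
(M^{(j)})^{-1}\ge B^{-1}+4N\sum_{i\ne j}p_ig_ig_i'.
$$

Apply Lemma A.1 to the matrix with rows $g_i'$, $i\neq j$, with $D=\operatorname{diag}(p_i)_{i\ne j}$ and $P^{-1}=I+(2\delta N)^{-2}B^{-1}$. Here $\operatorname{tr}D\ge N-1$, $\|D\|\le1$, and $\operatorname{tr}P\le\pi\delta N/2$. For a small absolute constant $\delta$, we obtain

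$$
\|y\|^2\le CN^{-1}\sum_{i\ne j}p_i(g_i'y)^2+CN^{-2}y'B^{-1}y\qquad\text{for all }y\in V,
$$

with probability at least $1-e^{-cN}$. On this event,

$$
\|B^{1/2}RB^{1/2}\|\le\|M^{(j)}\|\le CN^{-2}. \tag{A.2}
$$

We always have $M^{(j)}\le B\le I$, and hence $\operatorname{tr}M^{(j)}\le N\|M^{(j)}\|+\sum_{m>N}b_m$. Thus all moments of $N^2\|M^{(j)}\|$ and $N\operatorname{tr}M^{(j)}$ are bounded.

*Step 2: quadratic forms.* Let $W$ be a product of a bounded number of resolvents $R_1,R_2$ and bounded deterministic matrices, whose first and last factors are among $R_1,R_2,\bar R_1,\bar R_2$. Step 1 and the inequality $R^2\le R$ show that $B^{1/2}WB^{1/2}$ and $B^{1/2}W^{(j)}B^{1/2}$ have operator norm $O(N^{-2})$ and trace norm $O(N^{-1})$ in every $L^p$. Their Hilbert-Schmidt norms are therefore $O(N^{-3/2})$. Their difference has bounded rank, so their traces differ by $O(N^{-2})$. Because $x_j$ is independent of $W^{(j)}$, the moment bound for Gaussian quadratic forms gives, in every $L^p$,

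$$
x_j'W^{(j)}x_j=\operatorname{tr}(BW)+O(N^{-3/2}),\qquad\operatorname{tr}(BW)=O(N^{-1}). \tag{A.3}
$$

*Step 3: weights.* Put $q_j=x_j'R^{(j)}x_j$ and $\ell_j=\omega_j/(z+\omega_jq_j)$. The Sherman-Morrison formula yields

$$
\frac{\omega_j}{z}x_j'R=\ell_jx_j'R^{(j)},\qquad R=R^{(j)}-\ell_jR^{(j)}x_jx_j'R^{(j)}. \tag{A.4}
$$

Fewer than $2N$ indices have $\omega_j>\kappa$, and the other eigenvalues sum to at most $2\kappa N=8N^2z$. The first group adds at most its rank to $\operatorname{tr}\Pi$. For the second group we use concavity of $S\mapsto\operatorname{tr}S(S+z)^{-1}$. This gives

$$
E\operatorname{tr}\Pi\le2N+\sum_m\frac{8N^2b_m}{1+8N^2b_m}\le CN .
$$

Let $\chi=\operatorname{tr}(R\bar\Pi)/N$ and $\tau=\operatorname{tr}(BR)$, so that $\tau\ge\chi/(4N)$. If $\operatorname{tr}\Pi\le LN$, the first $\lceil(L+1)N\rceil$ diagonal entries of $R$ sum to at least $N$. The corresponding entries of $\bar\Pi$ exceed a positive constant that depends only on $L$. Hence $1/\chi=O_P(1)$ and $1/\tau=O_P(N)$.

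By (A.3) with $p=4$, the maximum of $|q_j-\tau|$ over the indices with $\omega_j>\kappa$ is $O_P(N^{-5/4})$. For these indices, $\ell_j\le1/q_j$ and $p_j>1/2$. For the others, $\ell_j\le\omega_j/z\le8Np_j$. Therefore

$$
\sup_j\ell_j/(Np_j)=O_P(1). \tag{A.5}
$$

In particular, if $\sup_jE|r_j|\le\delta_N$, then $\sum_j\ell_j|r_j|=O_P(N^2\delta_N)$.

*Step 4: part (a).* Let $\ell=\sum_j\ell_j$. Combine the identity

$$
R-\bar R=\bar R(4N^2B-S/z)R \tag{A.6}
$$

with (A.3)–(A.5) to obtain

$$
\operatorname{tr}A(R-\bar R)=(4N^2-\ell)\operatorname{tr}(BRA\bar R)+O_P(\sqrt N). \tag{A.7}
$$

It remains to show that $\ell/(4N^2)\overset{P}{\to}1$. Put $y=4N\tau$ and $n(y)=N^{-1}\sum_jy\omega_j/(\kappa+y\omega_j)$. We have $|\ell_j-\omega_j/(z+\omega_j\tau)|\le\ell_j|q_j-\tau|/\tau$ and $\operatorname{tr}\Pi=\sum_j\ell_jq_j$. By (A.3) and (A.5),

$$
\ell/(4N^2)=n(y)/y+o_P(1),\qquad\operatorname{tr}\Pi/N=n(y)+o_P(1).
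$$

With $A=I$, equation (A.7) becomes

$$
1-n(y)=\chi\,\big(1-n(y)/y\big)+o_P(1).
$$

Now $n(1)=1$, the function $n(y)$ is increasing, and $n(y)/y$ is decreasing. The two main terms thus have opposite signs, and each must be $o_P(1)$. Since $1/\chi=O_P(1)$, we get $n(y)/y\overset{P}{\to}1$, as required.

*Step 5: part (b).* For bounded deterministic $A$ and $F$, let

$$
\mathcal D(A,F)=\operatorname{tr}(R_1AR_2F)-\operatorname{tr}(\bar R_1A\bar R_2F),\qquad W=R_1AR_2F\bar R_1 .
$$

By (a), we may replace $\bar R_2$ by $R_2$ at a cost of $o_P(N)$. Then (A.6) and (A.4) give

$$
\mathcal D(A,F)=4N_1^2\operatorname{tr}(BW)-\sum_j\ell_{1j}\,x_j'W^{(j)}x_j+\sum_j\ell_{1j}\ell_{2j}\big(x_j'R_1^{(j)}AR_2^{(j)}x_j\big)\big(x_j'R_2^{(j)}F\bar R_1x_j\big)+o_P(N).
$$

By Step 4, the first two terms cancel up to $o_P(N)$. By (A.3) and (A.5), the last sum equals $\Lambda_A\operatorname{tr}(R_2F\bar\Pi_1)+O_P(\sqrt N)$, where

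$$
\Lambda_A=(4N_1^2)^{-1}\operatorname{tr}(BR_1AR_2)\sum_j\ell_{1j}\ell_{2j}=O_P(1)
$$

does not depend on $F$. Another use of (a) gives $\mathcal D(A,F)=\Lambda_A\operatorname{tr}(F\bar\Pi_1\bar R_2)+o_P(N)$. Comparing this with the case $F=I$, we find

$$
\mathcal D(A,F)=\langle F\rangle\,\mathcal D(A,I)+o_P(N).
$$

The resolvents commute, so $\mathcal D(A,I)=\mathcal D(I,A)$. Hence $\mathcal D(A,A)=\langle A\rangle^2\mathcal D(I,I)+o_P(N)$. Substituting $R=I-\Pi$ and using (a) proves (b). □

In the next three lemmas, Assumptions 1 and 2 hold, $\beta=\alpha+1$, and $k$ is deterministic with $k\to\infty$ and $k/T\to0$.

**Lemma A.3.** *(a) If $\alpha<\infty$, then $z(xk)\sim x^{-\beta}\iota_\alpha^\alpha\omega_k/(4k)$ for $x>0$. For $\theta,y>0$,*

$$
k^{-1}\operatorname{tr}\Pi(\theta z(k))\overset{P}{\to}\theta^{-1/\beta},\qquad s_{\lfloor yk\rfloor}/z(k)\overset{P}{\to}(\iota_\beta y)^{-\beta}.
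$$

*(b) If $\alpha=\infty$, then $\kappa(xk)/\omega_k\to0$ for $x>1$. For $x>0$,*

$$
\Big\|\Pi(z(xk))-\sum_{l\le xk}v_lv_l'\Big\|_1=o_P(k).
$$

*Consequently, $s_{\lfloor y_2k\rfloor}\le z(xk)\le s_{\lfloor y_1k\rfloor}$ w.h.p. whenever $0<y_1<x<y_2$.*

*In both cases, $s_k\ge z(2k)$ w.h.p.*

*Proof.* (a) Regular variation and Potter's bounds give

$$
\frac1k\sum_j\frac{\omega_j}{\omega_j+\theta\omega_k}\to\int_0^\infty\frac{\mathrm dy}{1+\theta y^\alpha}=\iota_\alpha\theta^{-1/\alpha}.
$$

Thus $\kappa(xk)\sim(\iota_\alpha/x)^\alpha\omega_k$. Put $t_l=s_l/z(k)$. Lemma A.2(a) and monotonicity in $z$ yield

$$
\frac1k\sum_l\frac{t_l}{t_l+\theta}\overset{P}{\to}\theta^{-1/\beta}=\int_0^\infty\frac{\mathrm dy}{1+\theta(\iota_\beta y)^\beta}.
$$

By the Stone-Weierstrass theorem and partial fractions, the functions $(1+t)/(t+\theta)$ span a dense subspace of $C[0,\infty]$. The measure with masses $k^{-1}t_l/(1+t_l)$ at $t_l$ therefore converges weakly in probability. It follows that $k^{-1}\#\{l:t_l>t\}\overset{P}{\to}t^{-1/\beta}/\iota_\beta$ for $t>0$, which gives the limit of $s_{\lfloor yk\rfloor}$. The final claim follows from $\iota_\beta<\pi/2<2$.

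(b) Eventually $\omega_{2j}\le\omega_j/4$, so $\sum_{j>n}\omega_j\le2n\omega_n$ for large $n$. Hence $k^{-1}\sum_j\omega_j/(\omega_j+\theta\omega_k)\to1$ for every $\theta>0$. The ratio $\kappa(xk)/\omega_k$ thus tends to zero for $x>1$ and to infinity for $x<1$. Consequently $z(x_2k)/z(x_1k)\to0$ for $x_1<x_2$.

Lemma A.2(a) and monotonicity now give $k^{-1}\operatorname{tr}\Pi(\theta z(xk))\overset{P}{\to}x$ for every $\theta>0$. Let $w_l$ be the eigenvalues of $\Pi(z(xk))$. Subtracting the cases $\theta=1$ and $\theta=2$ shows that $\sum_lw_l(1-w_l)=o_P(k)$. Since the $w_l$ decrease and sum to $xk+o_P(k)$, the trace norm bound follows. The inequalities follow because $s_l\ge z(xk)$ exactly when $w_l\ge1/2$. □

**Lemma A.4.** *Let $k\le N\le2k$ and fix $L\ge1$. Let $E_L$ project onto the $c_m$ with $\pi m>LN$, and put $D_L=BE_L$. For $v\in V$, define $y=y(v)$ by $y_j=\omega_jx_j'S^{-1}v$, so that $v=\sum_jy_jx_j$. W.h.p., all unit vectors $v\in\operatorname{span}\{v_l:s_l\ge z(N)\}$ satisfy*

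$$
\sum_j\frac{y_j^2}{p_j}\le CN,\qquad\Big|\frac{\|E_Lv\|}{(\operatorname{tr}D_L)^{1/2}}-\|y\|\Big|\le C\sqrt{\frac NL},\qquad\Big|\frac{T\|\Delta v\|}{\sqrt{T-1}}-\|y\|\Big|\le\frac{CN}{\sqrt T},
$$

*where $C$ is an absolute constant. Moreover, $\operatorname{tr}D_L\sim(\pi LN)^{-1}$.*

*Proof.* The last claim and $\|D_L\|\le C(LN)^{-2}$ follow from (A.1). We have

$$
\sum_jy_j^2/p_j=\|y\|^2+\kappa\,v'S^{-1}v\le\|y\|^2+4N .
$$

Apply Lemma A.1 to the matrix with columns $g_j$, with $P=\operatorname{diag}(p_j)$, noting that $Gy=B^{-1/2}v$. For $D=D_L$, the second deviation is at most $CL^{-1/2}(\|y\|+\sqrt N)$. Taking first a large absolute value of $L$ and using $\|E_Lv\|\le1$ gives $\|y\|^2\le CN$. The first two bounds follow. The choice $D=I$ gives the third, since $\|B^{-1/2}v\|=T\|\Delta v\|$. □

**Lemma A.5.** *Let $f$ be bounded and continuous with $\int fg=0$, and let $A=\operatorname{diag}(f(\pi m/k))$. Put $\mathcal I(k,\delta)=\{l:|l-k|\le\delta k\}$. For all small $\delta>0$,*

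$$
\frac1k\sum_{l,l'\in\mathcal I(k,\delta)}(v_l'Av_{l'})^2\le C\delta^2+o_P(1),
$$

*where $C$ depends only on $f$ and $\alpha$.*

*Proof.* Apply Lemma A.2(b) with $N_i=\nu_ik$. The quantities $k^{-1}\operatorname{tr}(\bar\Pi_1A\bar\Pi_2A)$ and $\langle A\rangle$ converge to

$$
I_f=\frac1\pi\int_0^\infty\frac{16\nu_1^2\nu_2^2\,f(\xi)^2\,\mathrm d\xi}{(\xi^2+4\nu_1^2)(\xi^2+4\nu_2^2)},\qquad m_f=\frac{4(\nu_1+\nu_2)}\pi\int_0^\infty\frac{\xi^2f(\xi)\,\mathrm d\xi}{(\xi^2+4\nu_1^2)(\xi^2+4\nu_2^2)}.
$$

Both are analytic for $\operatorname{Re}\nu_1,\operatorname{Re}\nu_2>0$, and

$$
m_f(\zeta/2,\bar\zeta/2)=\int fg=0. \tag{A.8}
$$

If $\Gamma$ denotes the limit of $k^{-1}\operatorname{tr}(\Pi_1\Pi_2)$, then

$$
k^{-1}\operatorname{tr}(\Pi_1A\Pi_2A)\overset{P}{\to}\Psi:=I_f+m_f^2\,(\Gamma-I_1). \tag{A.9}
$$

*Case $\alpha=\infty$.* By Lemma A.3(b), we may replace $\Pi_i$ by the projection onto the first $\lfloor\nu_ik\rfloor$ eigenvectors, and $\Gamma=\min(\nu_1,\nu_2)$. The sum in the lemma converges to the mixed second difference of $\Psi$ at the points $\nu_i=1\pm\delta$. The smooth term $I_f$ contributes $O(\delta^2)$. So does the other term, because $\zeta=2$ and (A.8) give $m_f=O(\delta)$.

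*Case $\alpha<\infty$.* For $\theta_i\in\mathbb C\setminus(-\infty,0]$, let

$$
\Psi_k(\theta_1,\theta_2)=k^{-1}\operatorname{tr}\big(\Pi(\theta_1z(k))\,A\,\Pi(\theta_2z(k))\,A\big),\qquad\nu_i=\theta_i^{-1/\beta}.
$$

For positive $\theta_i$, monotonicity and Lemma A.3(a) show that $\|\Pi(\theta_iz(k))-\Pi_i\|_1=o_P(k)$. Thus (A.9) holds for $\Psi_k$. Partial fractions give

$$
\Gamma=\frac{\theta_1^{1-1/\beta}-\theta_2^{1-1/\beta}}{\theta_1-\theta_2},
$$

extended by continuity to $\theta_1=\theta_2$. Since $|\arg\nu_i|<\varphi<\pi/2$, the limit $\Psi$ is analytic on the whole domain. On compact sets, $|\Psi_k|\le Ck^{-1}\operatorname{tr}\Pi(z(k))$. Every subsequence has a further subsequence along which this bound, and $\Psi_k$ at all positive rational points, converge almost surely. Montel's theorem and the identity theorem then give $\Psi_k\overset{P}{\to}\Psi$ throughout the domain.

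Take $\theta=-t_*(1+\mathrm i\delta)$ with $t_*=\iota_\beta^{-\beta}$. Then $\theta^{-1/\beta}=\iota_\beta e^{\mathrm i\varphi}+O(\delta)=\zeta/2+O(\delta)$. At $(\theta,\bar\theta)$, we have $\Gamma=O(1/\delta)$ and, by (A.8), $m_f=O(\delta)$. At $(\theta,\theta)$, all terms are bounded. Hence $\Psi(\theta,\bar\theta)$ and $\Psi(\theta,\theta)$ stay bounded as $\delta\to0$. With $t_l=s_l/z(k)$, put

$$
w_l=\operatorname{Im}\frac{t_l}{t_l+\theta}=\frac{\delta t_*t_l}{(t_l-t_*)^2+\delta^2t_*^2}\ge0 .
$$

Then

$$
\frac1k\sum_{l,l'}w_lw_{l'}(v_l'Av_{l'})^2=\tfrac12\operatorname{Re}\big(\Psi_k(\theta,\bar\theta)-\Psi_k(\theta,\theta)\big)\le C+o_P(1).
$$

By Lemma A.3(a), w.h.p. $|t_l-t_*|\le C\delta$ on $\mathcal I(k,\delta)$. There $w_l\ge c/\delta$, which proves the bound. □

### Proof of Lemma 1

(a) The $x_j$ are independent and nondegenerate on $V$, which gives the rank. Write $S=S_0+\omega_1x_1x_1'$. Almost surely, $x_1$ is not orthogonal to any eigenspace of $S_0$.

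Suppose that $s>0$ is a multiple eigenvalue of $S$. It has an eigenvector orthogonal to $x_1$, so it is an eigenvalue of $S_0$. Projecting $Sv=sv$ onto the corresponding eigenspace of $S_0$ gives $x_1'v=0$ for every such eigenvector $v$. Thus $s$ is a multiple eigenvalue of $S_0$. Repeating the argument makes $s$ an eigenvalue of $\sum_{j>n}\omega_jx_jx_j'$ for every $n$. This is impossible, since these sums tend to zero.

(b) The curves $\sum_tc_m(t)Y_t$ are independent $\mathcal N(0,T^2b_m\Omega)$. Write each as $\varepsilon_mX_m$ with $\langle X_m,e_1\rangle>0$. By symmetry, the signs are fair and independent of the $X_m$. Finally, $\widehat C=T^{-1}\sum_mX_m\otimes X_m$.

### Proof of Theorem 1

Let $L_h$ be the symmetric matrix with $v'L_hv=\sum_{t\le T-h}v(t)v(t+h)$, so that $\|L_h\|\le1$. Extend $v\in V$ by reflection at both ends of the sample. The identity $c_m(t+h)+c_m(t-h)=2\cos(\pi mh/T)c_m(t)$ and the Cauchy-Schwarz inequality give

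$$
\Big|v'L_hv-\sum_m\cos(\pi mh/T)(c_m'v)^2\Big|\le\frac12\sum_{t\le h}v(t)^2+\frac12\sum_{t>T-h}v(t)^2 . \tag{A.10}
$$

We have $N\bar\rho_N(h)=\operatorname{tr}L_h\Pi(\widehat z/T)$. Since $\Pi(z)$ is monotone in $z$,

$$
\|\Pi(\widehat z/T)-\Pi\|_1=|N-\operatorname{tr}\Pi|=o_P(N).
$$

By Lemma A.2(a), $\bar\rho_N(h)=N^{-1}\operatorname{tr}L_h\bar\Pi+o_P(1)$. By (A.10), $c_m'L_hc_m=\cos(\pi mh/T)+O(h/T)$. For $h=\lfloor uT/N\rfloor$, the limit is therefore

$$
\frac1\pi\int_0^\infty\frac{4\cos(u\xi)}{4+\xi^2}\,\mathrm d\xi=e^{-2u}.
$$

### Proof of Lemma 2

Partial fractions and the formula $\int_0^\infty\cos(u\xi)(\xi^2+\zeta^2)^{-1}\mathrm d\xi=\pi e^{-\zeta u}/(2\zeta)$ give

$$
\int_0^\infty\cos(u\xi)g(\xi)\,\mathrm d\xi=\frac{\operatorname{Im}(\zeta e^{-\zeta u})}{\operatorname{Im}\zeta}=\rho(u).
$$

The case $\varphi=0$ follows by continuity. In particular, $\int g=1$.

Fix a unit vector $(a_0,\dots,a_n)$, and let $\widetilde v_l=\sum_ia_iv_{l+i}$ and $A_l=\operatorname{diag}(f(\pi m/l))$. By polarization, it suffices to prove that $\widetilde v_k'A_k\widetilde v_k\overset{P}{\to}\int fg$. Both sides integrate $f$ against a probability measure. We may therefore assume that $0\le f\le1$ is Lipschitz with compact support.

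*Assumption 3(i).* Let $k_0$ be deterministic and of order $K$. For $l\in\mathcal I(k_0,\delta)$, we have $\|A_l-A_{k_0}\|\le C\delta$. Apply Lemma A.5 to $f-\int fg$ with width $2\delta$. The Cauchy-Schwarz inequality and bounded convergence give

$$
\limsup\frac1{|\mathcal I(k_0,\delta)|}\sum_{l\in\mathcal I(k_0,\delta)}E\Big|\widetilde v_l'A_l\widetilde v_l-\int fg\Big|\le C\sqrt\delta .
$$

The indices between $\delta K$ and $K$ are covered by a fixed number of such windows, of total length at most $2K$. Thus the average over $l\le K$ has upper limit at most $\delta+C\sqrt\delta$. Let $\delta\to0$.

*Assumption 3(ii).* We show that $v'A_kv$ is nearly the same for all unit vectors $v\in\operatorname{span}\{v_l:l\in\mathcal I(k,\delta)\}$. The statements below hold w.h.p., simultaneously for these $v$, with constants independent of $\delta$.

Let $n_0=\lfloor(1-3\delta)k\rfloor$ and $N=(1+2\delta)k$, and let $Q$ project onto the orthogonal complement of $x_1,\dots,x_{n_0}$. By Lemma A.3(b), $z(N)\le s_l\le z((1-2\delta)k)$ on the window, and

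$$
\sum_{j\le n_0}(x_j'v)^2\le v'Sv/\omega_{n_0}=o(1/k).
$$

Lemma A.1 with $P=I_{n_0}$ and $D=D_L$, for a large constant $L$, shows that the smallest singular value of $(x_1,\dots,x_{n_0})$ is at least $ck^{-1/2}$. Hence $\|v-Qv\|=o(1)$.

Next, apply (A.2) to the model that retains only $\omega_1,\dots,\omega_{n_0}$, with $n_0/2$ in place of $N$. Its resolvent dominates $Q$, so $\|B^{1/2}QB^{1/2}\|\le Ck^{-2}$.

Let $y_>=(y_j)_{j>n_0}$, with $y$ as in Lemma A.4. Then $Qv=QB^{1/2}\sum_{j>n_0}y_jg_j$ and $\sum_{j>n_0}y_j^2/p_j\le Ck$. Since $p_{n_0}\to1$, we also have $\sum_{j>n_0}p_j\le N-n_0p_{n_0}\le6\delta k$. Apply Lemma A.1 conditionally on $Q$, with $P=\operatorname{diag}(p_j)_{j>n_0}$ and $D^f=B^{1/2}QA_kQB^{1/2}$. This gives

$$
\big|\,\|A_k^{1/2}Qv\|-(\operatorname{tr}D^f)^{1/2}\|y_>\|\,\big|\le C\sqrt\delta .
$$

The same bound holds for $f=1$. Together, the two bounds imply

$$
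\big|v'A_kv-\operatorname{tr}D^f/\operatorname{tr}D^1\big|\le C\sqrt\delta .
$$

The ratio does not depend on $v$. By Lemma A.5, at least one $v_l$ in the window satisfies $|v_l'A_kv_l-\int fg|\le C\sqrt\delta$. A bound of this order therefore holds for every $v$, including $\widetilde v_k$. Let $\delta\to0$.

### Proof of Theorem 2

By Lemma 2, the measure with masses $d_{k+i,m}^2$ at $\pi m/k$ converges weakly in probability to $g$. Its cosine transform thus converges locally uniformly, and by polarization so do the cross terms. Since the limit has no atoms, the distribution functions converge uniformly, and $\max_m|d_{k+i,m}|\overset{P}{\to}0$.

*Proof of (a).* Apply (A.10) to $v_k$. Its right side increases with $h$. By (3), its expectation given $k$ is at most $2u_0/k$ for $h\le u_0T/k$. The claim follows from the convergence of the cosine transform.

*Proof of (b).* All dates involved lie in the sample w.h.p. Let $h=\lfloor uT/k\rfloor$ and $h'=\lfloor u'T/k\rfloor$. Given $(\mathcal G,k,t)$, the variables in (3) are sums of independent signs. The covariance of $Z_{k+i,t+h}$ and $Z_{k+j,t+h'}$ is

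$$
\sum_md_{k+i,m}d_{k+j,m}\Big[\cos\frac{\pi m(h-h')}T+\cos\frac{\pi m(2t+h+h'-1)}T\Big].
$$

The first part converges to $1_{\{i=j\}}\rho(|u-u'|)$. The functions $e^{2\pi\mathrm imt/T}$ are orthonormal for uniform $t$. The second part therefore has mean square over $t$ at most

$$
\sum_md_{k+i,m}^2d_{k+j,m}^2\le\max_md_{k+i,m}^2\overset{P}{\to}0 .
$$

The largest coefficient in each sum also vanishes. Lindeberg's theorem, applied conditionally, and the Cramér-Wold device give the result.

*Proof of (c).* Take $N=2K$. By Lemma A.3, Lemma A.4 applies w.h.p. to all of $v_1,\dots,v_K$. For fixed $L$,

$$
\frac{\|E_Lv_k\|^2}{N\operatorname{tr}D_L}=\pi L\int_{LN/k}^\infty g(\xi)\,\mathrm d\xi+o_P(1).
$$

Since $\pi x\int_x^\infty g\to2\gamma$ as $x\to\infty$, the main term approaches $2\gamma k/N$ as $L\to\infty$, uniformly in $k\le K$. Let $L\to\infty$ in Lemma A.4 and use $N/k=O_P(1)$. With $y=y(v_k)$, we obtain

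$$
\frac{\|y\|^2}{k}\overset{P}{\to}2\gamma,\qquad\frac1k\sum_{t=2}^T(Z_{k,t}-Z_{k,t-1})^2=\frac{T\|\Delta v_k\|^2}{k}\overset{P}{\to}2\gamma . \tag{A.11}
$$

The least squares coefficient satisfies

$$
1-\widehat a_k=\frac{T\|\Delta v_k\|^2+Z_{k,1}^2-Z_{k,T}^2}{2(T-Z_{k,T}^2)} .
$$

The end terms are $O_P(1)$ by (3), which proves the first limit. The residual sum of squares is

$$
T\|\Delta v_k\|^2-(1-\widehat a_k)^2(T-Z_{k,T}^2)=2\gamma k\,(1+o_P(1)),
$$

which proves the second. The third follows from $DF_k=(\widehat a_k-1)(T-Z_{k,T}^2)^{1/2}/\widehat\sigma_k$.

*Proof of (d).* Use Lemma A.3(a) with $x=y=1$ and $\widehat\lambda_K=Ts_K$.

### Proof of Theorem 3

(a) Future increments are independent of the sample, so the left side equals $h\operatorname{tr}\Omega+E\|Y_T-\widehat Y_{T+h|T}\|^2$. The component of $Y_T-\widehat Y_{T+h|T}$ orthogonal to $\widehat\psi_1,\dots,\widehat\psi_J$ is $\widehat U_T$.

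(b) By Lemma 1, $\widehat U_t(r)=\sum_m\varepsilon_ma_mc_m(t)$ with $\mathcal G$-measurable $a_m$. Since $Tc_m(T)^2=2-2\sin^2(\pi m/2T)$,

$$
E[\widehat U_T^2(r)\mid\mathcal G]=\frac2T\sum_ma_m^2-\frac1{2T}\sum_m4\sin^2(\pi m/2T)\,a_m^2 .
$$

The first sum is $T\sum_{l>J}\widehat\lambda_l\widehat\psi_l^2(r)$. The second is the sum of squared differences.

(c) After integration over $r$, the last term in (b) has expectation at most $\operatorname{tr}\Omega/2$. Furthermore, $E\sum_l\widehat\lambda_l=T\operatorname{tr}\Omega\operatorname{tr}B=O(T)$. Compressing $S$ to the span of $c_1,\dots,c_{J+1}$ gives $s_{J+1}\ge\omega_{J+1}b_{J+1}\sigma^2$, where $\sigma$ is the smallest singular value of a standard Gaussian square matrix of size $J+1$. By (A.1), $E\widehat\lambda_{J+1}\ge cT$, and the claim follows.

### Proof of Theorem 4

Given $(\mathcal G,k)$, the variable $Z_{k,T}$ is a sum of independent signs with vanishing coefficients. Its variance is $2-\|\Delta v_k\|^2/2$, which tends to 2 by (A.11). Hence $Z_{k,T}\Rightarrow\mathcal N(0,2)$.

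We have $\langle\widehat\psi_k,e_j\rangle=(\omega_j/s_k)^{1/2}x_j'v_k$, so $\langle\Omega\widehat\psi_k,\widehat\psi_k\rangle=s_k\|y(v_k)\|^2$. Given the sample and $k$, the increment $Z_{k,T+h}-Z_{k,T}$ is therefore centered Gaussian with variance $h\|y(v_k)\|^2/T$. By (A.11), this variance tends to $0$ in (a) and to $2x$ in (b). The increment is thus asymptotically independent of $Z_{k,T}$. In (b), Theorem 2(c) gives $\widehat a_k^{\,h}\overset{P}{\to}e^{-x}$ and $\widehat\sigma_k^2/(1-\widehat a_k^2)\overset{P}{\to}1$. All claims follow.

### Proof of Theorem 5

(a) Regard $S$ as the Gram operator on $L^2([0,1])$ of the centered and rescaled path. It is continuous in the path with respect to the trace norm. For the Brownian limit, it has infinite rank and simple positive eigenvalues almost surely, by the argument for Lemma 1(a). Hence $\widehat z/T$, the operator $\Pi(\widehat z/T)$, each eigenvalue, and each score path up to sign are continuous at the limit path. The signs do not affect the joint limit in Theorem 2(b), whose components are independent and symmetric. The shift operators converge strongly when $h/T$ converges.

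For fixed $N$ or $K$, each statistic therefore has a weak limit that depends only on $\Omega$. It coincides with the limit for the Gaussian model (2). For that model, choose $T_N\ge N^2$ so large that the law of the statistic is within $1/N$ of its limit in the bounded Lipschitz metric. Theorem 1 applied along $(N,T_N)$ identifies the iterated limit. The argument for Theorem 2 is the same.

(b) Let $\widehat\Pi$ and $\widehat\Pi^{(0)}$ be the matrices $G(G+\widehat z)^{-1}$, where $G$ is $T^{-1}$ times the Gram matrix of the centered $Y_t$ or $Y_t^{(0)}$, respectively. Both use the same $\widehat z$, which exists w.h.p. The Gram matrices differ by rank at most $2d$, so $\|\widehat\Pi-\widehat\Pi^{(0)}\|_1\le2d$.

In particular, $\operatorname{tr}\widehat\Pi^{(0)}\le N+2d$. For a fixed $n>2(N+2d)$, this forces $\widehat z$ to be at least the $n$-th sample eigenvalue of $Y^{(0)}$. That eigenvalue has a positive limit by the ergodic theorem, so $1/\widehat z=O_P(1)$. With $\widehat C_h^{(0)}$ the sample autocovariance operator of $Y^{(0)}$,

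$$
|\operatorname{tr}L_h\widehat\Pi^{(0)}|=\big|\operatorname{tr}\widehat C_h^{(0)}(\widehat C_0^{(0)}+\widehat z)^{-1}\big|\le\|\widehat C_h^{(0)}\|_1/\widehat z .
$$

It remains to show that $\|\widehat C_h^{(0)}\|_1\overset{P}{\to}0$ for $h=\lfloor uT/N\rfloor$. For a bounded, finite-dimensional, stationary $m$-dependent process, this follows from Chebyshev's inequality. Such processes approximate $Y^{(0)}$ in mean square. The approximation carries over to $\widehat C_h^{(0)}$ by the identity $\|x\otimes y\|_1=\|x\|\|y\|$ and the Cauchy-Schwarz inequality. Since $N\bar\rho_N(h)=\operatorname{tr}L_h\widehat\Pi$, the bound follows.
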